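\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\ul}{\underline}
\newcommand{\HH}{\mathcal{H}}

\begin{document}

\title{\textbf{Where can a two-phase Stefan interface be stopped?}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the two-phase 1D Stefan problem on an interval whose ends are kept at the melting temperature, with a distributed control in the liquid. The initial temperatures are $H^1$ functions of arbitrary size with the physical signs, that of the solid is not identically zero, and the interface must stay away from the control regions and the ends. We ask where the interface can be brought to permanent rest by a control that is switched off in finite time. The possible positions are exactly the terms of an explicit sequence $a_1<a_2<\cdots$ that lie beyond the control region, and each can be attained in an arbitrarily short time. If supercooling is forbidden, only $a_1$ remains. It can then be attained, in a sufficiently long time, if and only if the limit position of an auxiliary uncontrolled interface is strictly smaller than $a_1$. A second control in the solid removes this threshold but, under the sign constraints, creates no new position, provided the initial temperature does not vanish identically between the interface and this control. The proofs combine Gevrey parametrizations, a comparison principle and a slow melting process.
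\end{abstract}

\tableofcontents

\section{Introduction}

The two-phase Stefan problem describes a material that is partly liquid and partly solid. Heat diffuses in each phase, and the mismatch between the two heat fluxes moves the front that separates them. In casting or crystal growth, one often cares more about the position of this front than about the temperature, and often only one phase is accessible.

We use the formulation of Ara\'ujo, Fern\'andez-Cara, L\'imaco and Souza \cite{AFLS}. Fix $d_l,d_r>0$ and $0<\alpha_0<\alpha<\ell_0<\beta<\beta_0<L$, and set $\omega_l=(\alpha_0,\alpha)$ and $\omega_r=(\beta,\beta_0)$. The system is
\begin{equation}\label{main}
\left\{
\begin{array}{ll}
u_t-d_lu_{xx}=h_l1_{\omega_l} & \text{in } Q_l:=\{0<x<\ell(t),\ t>0\},\\[2pt]
v_t-d_rv_{xx}=h_r1_{\omega_r} & \text{in } Q_r:=\{\ell(t)<x<L,\ t>0\},\\[2pt]
u(0,t)=u(\ell(t),t)=v(\ell(t),t)=v(L,t)=0 & \text{for } t>0,\\[2pt]
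\ell'(t)=d_rv_x(\ell(t),t)-d_lu_x(\ell(t),t) & \text{for } t>0,\\[2pt]
u(\cdot,0)=u_0,\quad v(\cdot,0)=v_0,\quad \ell(0)=\ell_0,
\end{array}
\right.
\end{equation}
and we assume throughout that
\begin{equation}\label{data}
u_0\in H^1_0(0,\ell_0),\quad v_0\in H^1_0(\ell_0,L),\quad u_0\ge0,\quad v_0\le0,\quad v_0\not\equiv0 .
\end{equation}
Controls are square integrable and solutions are strong. That is, on bounded time intervals $\ell\in H^1$ and $u,v\in H^{2,1}$, the space of functions $w$ with $w,w_x,w_{xx},w_t\in L^2$. By \emph{one control} we mean that $h_r=0$, and we then require $\alpha<\ell(t)<L$ for all $t$. With \emph{two controls} we require $\alpha<\ell(t)<\beta$. A solution is \emph{sign-preserving} if $u\ge0$ and $v\le0$.

It is shown in \cite{AFLS} that two controls can drive small temperatures to zero and the interface to any nearby point. The controls can then be removed, and the interface stays where it is. It is also shown there that the temperatures cannot be driven to zero with one control, or along a sign-preserving solution. In those cases the temperature keeps evolving forever, but the interface need not. We say that the controls \emph{stop the interface at $a$ in time $T$} if
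\[
h_l(\cdot,t)=0,\qquad h_r(\cdot,t)=0\qquad\text{and}\qquad \ell(t)=a\qquad\text{for all } t>T .
\]
At which points is this possible? The answer involves the sequence
\[
a_k:=\frac{kL}{k+\sigma},\quad k=1,2,\dots,\qquad\text{where}\quad \sigma:=\sqrt{d_r/d_l}.
\]

\begin{thm}\label{thm1}
Assume \eqref{data}, and let $T>0$ and $a\in(\alpha,L)$. One control can stop the interface at $a$ in time $T$ if and only if $a=a_k$ for some $k\ge1$. Whenever it does so, $u(\cdot,t)$ changes sign exactly $k-1$ times for every $t>T$.
\end{thm}

To treat the sign constraint, we introduce the \emph{minimal solution} $(\ul u,\ul v,\ul\ell)$. It solves the uncontrolled Stefan problem in $(\alpha,L)$, with zero temperature at $x=\alpha$ and $x=L$ and with initial state $(u_0|_{(\alpha,\ell_0)},v_0,\ell_0)$. It corresponds to the strongest cooling that is compatible with $u\ge0$. We will see that $\ul\ell(t)$ has a limit $\ul\ell_\infty\in[\alpha,L]$ at the end of its finite or infinite lifespan.

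\begin{thm}\label{thm2}
Assume \eqref{data} and let $a\in(\alpha,L)$. One control can stop the interface at $a$ in some finite time, along a sign-preserving solution, if and only if
\[
a=a_1\qquad\text{and}\qquad \ul\ell_\infty<a_1 .
\]
\end{thm}

\begin{thm}\label{thm3}
Assume \eqref{data}, with $v_0\not\equiv0$ in $(\ell_0,\beta)$, and let $a\in(\alpha,\beta)$. Two controls can stop the interface at $a$ in some finite time, along a sign-preserving solution, if and only if $a=a_1$.
\end{thm}

\begin{remark}\label{rem:res}
The $a_k$ are the positions $a$ at which the principal eigenvalue of the solid,
\[
\mu(a):=\frac{d_r\pi^2}{(L-a)^2},
\]
equals an eigenvalue $d_lk^2\pi^2/a^2$ of the liquid. They do not depend on the data or on $T$. In Section~\ref{sec:robin} we prove that the same spectral rule holds, in large time and without sign constraints, for a Robin condition at $x=0$.
\end{remark}

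\begin{remark}\label{rem:explicit}
Let $a_1>\alpha$. By the identities \eqref{moment} below, the inequality
\begin{equation}\label{suff}
(\ell_0-\alpha)^2+2\int_\alpha^{\ell_0}(x-\alpha)u_0\,dx<(a_1-\alpha)^2
\end{equation}
implies $\sup\ul\ell<a_1$. Conversely, $\ul\ell_\infty<a_1$ implies $(L-\ell_0)^2+2\int_{\ell_0}^L(L-x)|v_0|\,dx>(L-a_1)^2$. For small temperatures, the threshold condition therefore holds if $\ell_0<a_1$ and fails if $\ell_0>a_1$. Also, every sign-preserving solution with one control satisfies $\ell\ge\ul\ell$. Hence the time in Theorem~\ref{thm2} cannot be arbitrarily small when $\ell_0>a_1$.
\end{remark}

Let us place these results in the literature. Apart from \cite{AFLS}, the closest work is that of Koga and Krstic \cite{KK}. They use a single boundary input to make the interface of a two-phase system converge to a setpoint as $t\to\infty$. Their setpoints fill an interval, so the discreteness in Theorem~\ref{thm1} has no counterpart in their result. For the one-phase problem, B\'arcena-Petisco, Fern\'andez-Cara and Souza \cite{BFS} prove local exact controllability to trajectories with nonnegative controls. For higher-dimensional models, see \cite{Barbu,GM}. We know of no earlier study of the stopping problem.

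Several of our tools are borrowed. Recovering the temperature from a prescribed front by a power series is classical \cite{Hill}. It was applied to the control of one-phase Stefan problems in \cite{DPRM,CLT}, and to a crystal growth model in \cite{RWW}. The idea of letting the equation regularize the state and then cutting off a Gevrey output comes from Martin, Rosier and Rouchon \cite{MRR}. Slow deformations were used for semilinear heat equations in \cite{CT}, and large-time arguments under positivity constraints in \cite{LTZ,PZ}. The link between motionless points of caloric functions and symmetry is familiar from \cite{MS}.

Two features distinguish the present problem from these works:
\begin{itemize}
\item The solid cannot be prescribed. With one control, its temperature is determined by the history of the interface and never vanishes. After the control is removed, the liquid has to balance its flux forever.
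\item The final motion is not an equilibrium. It decays exponentially, and so does the margin allowed by the constraint $u\ge0$. We approach $a_1$ at a rate strictly between the decay rate of the solid and the largest rate that a nonnegative liquid temperature can sustain. The same gap between rates excludes the borderline case $\ul\ell_\infty=a_1$.
\end{itemize}

The plan is the following. Section~\ref{sec:prelim} collects properties of the free-boundary problem. Section~\ref{sec:linear} deals with the linear problems obtained by prescribing the interface. Theorems~\ref{thm1}--\ref{thm3} are proved in Section~\ref{sec:proofs}. Section~\ref{sec:comments} contains extensions and questions.

\section{Preliminaries}\label{sec:prelim}

By \cite[Proposition 1]{AFLS}, system \eqref{main} has a unique local-in-time strong solution for all $L^2$ controls and all $H^1_0$ data, of any sign. We denote the fluxes at the interface by
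\[
g(t):=-d_lu_x(\ell(t),t),\qquad f(t):=-d_rv_x(\ell(t),t).
\]
Thus $\ell'=g-f$, and $f,g\ge0$ for sign-preserving solutions. A function is called \emph{caloric} if it solves the homogeneous heat equation of the phase under consideration.

\subsection{Reformulation and analyticity of the interface}

For $x_0\in[0,L)$, we will use the auxiliary system
\begin{equation}\label{aux}
\left\{
\begin{array}{l}
u_t=d_lu_{xx}\ \text{ for } x_0<x<\ell(t),\qquad v_t=d_rv_{xx}\ \text{ for } \ell(t)<x<L,\\[2pt]
u(x_0,t)=\kappa(t),\qquad u(\ell(t),t)=v(\ell(t),t)=v(L,t)=0,\qquad \ell'=g-f .
\end{array}
\right.
\end{equation}
Set $A=\ell-x_0$, $b=L-\ell$, $m=\ell'$ and, for $y\in(0,1)$,
\[
p(y,t):=u(x_0+Ay,t)-\kappa(1-y),\qquad q(y,t):=-v(L-by,t).
\]
Then $p$ and $q$ vanish at $y=0$ and $y=1$, and \eqref{aux} becomes
\begin{equation}\label{fixed}
\left\{
\begin{array}{l}
p_t=d_lA^{-2}p_{yy}+mA^{-1}y(p_y-\kappa)-\kappa'(1-y),\\[2pt]
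q_t=d_rb^{-2}q_{yy}-mb^{-1}yq_y,\\[2pt]
m=g-f,\qquad g=-d_lA^{-1}(p_y(1,\cdot)-\kappa),\qquad f=-d_rb^{-1}q_y(1,\cdot).
\end{array}
\right.
\end{equation}

The analyticity of Stefan interfaces goes back to Friedman \cite{Fr}. We need a bound that is linear in the data, and we obtain it by the parameter trick of Angenent \cite{An}.

\begin{prop}\label{analytic}
If $\kappa$ is smooth, and the initial temperatures belong to $H^1$ and satisfy the boundary conditions, then \eqref{aux} has a unique local strong solution. Assume moreover that $\kappa$ is constant, $x_0+\delta\le\ell(0)\le L-\delta$ and $\eta:=\|u(\cdot,0)\|_{H^1}+\|v(\cdot,0)\|_{H^1}\le M$. Then there are $\tau_0\in(0,1/2]$ and $C$, depending only on $\delta,M,L,d_l,d_r$, such that the solution exists on $[0,2\tau_0]$ and
\[
|\ell^{(n)}(t)|\le \eta\, n!\,(C/t)^n\qquad\text{for } n\ge1,\ 0<t\le\tau_0 .
\]
\end{prop}

\begin{proof}
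Let $\kappa$ be constant, so that $|\kappa|\le C\eta$. For $\lambda\in\mathbb C$ with $|\lambda-1|<r\le1$, modify \eqref{fixed} by multiplying the two second-order terms and the expression $g-f$ by $\lambda$. For real $\lambda$, this is the system satisfied by $(p,q,\ell)(\lambda t)$.

Let $\tau\le1$, and let $X$ be the complex space $L^2(0,\tau;H^2)\cap H^1(0,\tau;L^2)\cap C([0,\tau];H^1_0)$, with the sum of the three norms. We measure triples $(p,q,m)$ by $\|p\|_X+\|q\|_X+\tau^{-1/8}\|m\|_{L^2(0,\tau)}$. Given a triple, put $\ell=\ell(0)+\int_0^tm$ and $\hat m=\lambda(g-f)$. Let $\hat p\in X$ solve, with the given initial value,
\[
\hat p_t-d_lA(0)^{-2}\hat p_{yy}=d_l\big(\lambda A^{-2}-A(0)^{-2}\big)p_{yy}+mA^{-1}y(p_y-\kappa),
\]
and define $\hat q$ in the same way. The constant in the $L^2$ maximal regularity estimate is independent of $\tau\le 1$, and
\[
\|p_y(1,\cdot)\|_{L^2}\le C\tau^{1/4}\|p\|_X,\qquad \|mp_y\|_{L^2(L^2)}\le\|m\|_{L^2}\|p\|_X,\qquad \|\ell-\ell(0)\|_\infty\le\tau^{1/2}\|m\|_{L^2}.
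\]
Hence $(p,q,m)\mapsto(\hat p,\hat q,\hat m)$ sends $0$ to a triple of norm at most $C_0\eta$. On the ball of radius $2C_0\eta$, its Lipschitz constant is at most $C(r+\tau^{1/8})$ when $\tau$ is small. For small $r$ and $\tau$, it is therefore a contraction of this ball, and it is holomorphic in $(p,q,m,\lambda)$. With $\lambda=1$ and a larger ball, the same estimates give local existence and uniqueness for any smooth $\kappa$.

The fixed point is holomorphic in $\lambda$ and satisfies $|\ell_\lambda(t)-\ell(0)|\le2C_0\eta$. By uniqueness, $\ell_\lambda(t)=\ell(\lambda t)$ for real $\lambda$ and $t\le\tau_0:=\tau/2$. Cauchy's inequalities at $\lambda=1$ give the estimate.
\end{proof}

\subsection{Sign-preserving solutions and the minimal interface}

In this subsection $x_0=\alpha$, $\kappa\ge0$, and the solutions of \eqref{aux} are sign-preserving. Direct differentiation gives
\begin{equation}\label{moment}
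\begin{aligned}
\frac{d}{dt}\Big[\frac{(\ell-\alpha)^2}2+\int_\alpha^\ell(x-\alpha)u\,dx\Big]&=d_l\kappa-(\ell-\alpha)f,\\
\frac{d}{dt}\Big[\frac{(L-\ell)^2}2+\int_\ell^L(L-x)|v|\,dx\Big]&=-(L-\ell)g .
\end{aligned}
\end{equation}
Integrating the heat equations, we get
\begin{equation}\label{fluxL1}
\int_s^tf\le\|v(\cdot,s)\|_{L^1}\qquad\text{and, if }\kappa=0,\qquad \int_s^tg\le\|u(\cdot,s)\|_{L^1}.
\end{equation}
We also record a consequence of the maximum principle. Let $w$ be caloric for $t>s$ in a moving subinterval of $(0,L)$, with $|w|\le\delta$ at its ends. Comparison with $\delta+Ce^{-c_0t}\cos(x/L)$, where $c_0=\min(d_l,d_r)/L^2$, yields
\begin{equation}\label{decay}
\|w(\cdot,t)\|_\infty\le\delta+2e^{-c_0(t-s)}\|w(\cdot,s)\|_\infty .
\end{equation}

Define $(\theta,\Theta,\HH):=(u,d_lu,1+u)$ in the liquid and $(\theta,\Theta,\HH):=(v,d_rv,v)$ in the solid. The function $\HH$ is the enthalpy. The jump of $\Theta_x$ at $\ell(t)$ equals $\ell'(t)$, and $\HH_t=\Theta_{xx}$ in the sense of distributions. For smooth $\kappa$, the energy $E:=\frac12\int_\alpha^L\Theta_x^2\,dx$ satisfies
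\begin{equation}\label{energy}
E'+d_l^3\int_\alpha^\ell u_{xx}^2\,dx+d_r^3\int_\ell^Lv_{xx}^2\,dx+\frac12(f+g)|\ell'|^2=-d_l^2\kappa'\,u_x(\alpha,t).
\end{equation}
Here the interface term arises as $\frac12(g^2-f^2)\ell'$. For strong solutions, the computation is justified in the variables of \eqref{fixed}.

\begin{lem}\label{cont}
Let $T^*$ be the lifespan of a sign-preserving solution of \eqref{aux}.
\begin{enumerate}
\item[(a)] If $\kappa$ is smooth and positive on $[0,\infty)$ and $T^*<\infty$, then $\ell(t)\to L$ as $t\to T^*$.
\item[(b)] If $\kappa=0$, then $\ell(t)$ has a limit as $t\to T^*$. If $T^*<\infty$, this limit is $\alpha$ or $L$.
\end{enumerate}
\end{lem}

\begin{proof}
The Cauchy--Schwarz inequality gives $d_l^2\kappa^2\le2(\ell-\alpha)E$. In case (a), it follows that
\[
|u_x(\alpha,t)|\le\frac{\kappa}{\ell-\alpha}+\sqrt L\,\|u_{xx}\|_{L^2}\le\frac{2E}{d_l^2\kappa}+\sqrt L\,\|u_{xx}\|_{L^2}.
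\]
Suppose that $T^*<\infty$. In both cases, \eqref{energy} and Gronwall's lemma show that $E$ is bounded and that $u_{xx},v_{xx}\in L^2$ up to $T^*$. As $|\ell'|\le f+g$, we also have $\ell'\in L^3(0,T^*)$, so $\ell$ has a limit. If this limit belonged to $(\alpha,L)$, the solution would be strong up to $T^*$ and could be continued. In case (a) the limit is not $\alpha$, by the first inequality of the proof. Finally, if $\kappa=0$ and $T^*=\infty$, then $\ell'\in L^1(0,\infty)$ by \eqref{fluxL1}.
\end{proof}

We can now construct the minimal solution, whose initial value need not vanish at $x=\alpha$. Take a smooth function $\psi$ equal to $1$ near $\alpha$ and to $0$ for $x\ge(\alpha+\ell_0)/2$, and write
\[
\ul u=\tilde u+u_0(\alpha)\,\psi(x)\,\mathrm{erf}\Big(\frac{x-\alpha}{2\sqrt{d_lt}}\Big).
\]
Then $(\tilde u,\ul v,\ul\ell)$ must solve a system of the form \eqref{main} in $(\alpha,L)$, with $H^1_0$ data and a bounded source supported away from $\alpha$ and $\ell_0$. This system has a local solution. The resulting triple $(\ul u,\ul v,\ul\ell)$ is bounded, sign-preserving, continuous in $L^2$ at $t=0$, and strong for $t>0$. Lemma~\ref{cont}(b) defines $\ul\ell_\infty$. If $\ul\ell$ reaches $\alpha$ in finite time, we continue the solution by setting $\ul\ell=\alpha$ and solving the Dirichlet problem for $\ul v$ in $(\alpha,L)$. Thus, whenever $\ul\ell_\infty<L$, the minimal solution is defined for all $t$ and $\sup\ul\ell<L$.

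The next result is a weighted form of the usual $L^1$ contraction for the enthalpy.

\begin{lem}\label{compare}
Let $(u,v,\ell)$ be a sign-preserving solution of \eqref{aux}, for any boundary value $\kappa\ge0$, with the same initial state as the minimal solution. As long as both are defined,
\[
\ul\HH\le\HH,\qquad\ul\ell\le\ell,\qquad\int_{\ul\ell(t)}^{\ell(t)}(x-\alpha)(L-x)\,dx\le d_lL\int_0^t\kappa(s)\,ds .
\]
\end{lem}

\begin{proof}
Label the two solutions $1$ and $2$, in either order. Put $\varphi=(x-\alpha)(L-x)$ and $D=\Theta_1-\Theta_2$. Let $\iota(t)=1$ if $\ell_1(t)>\ell_2(t)$ and $\iota(t)=0$ otherwise. The function $D$ has the sign of $\theta_1-\theta_2$, and $(\HH_1-\HH_2)^+=(\theta_1-\theta_2)^++\iota1_{(\ell_2,\ell_1)}$. Hence, for a.e.\ $t$,
\begin{equation}\label{kato}
\frac d{dt}\int_\alpha^L(\HH_1-\HH_2)^+\varphi\,dx=\int_{\{D>0\}}D_{xx}\varphi\,dx+\iota\big(\ell_1'\varphi(\ell_1)-\ell_2'\varphi(\ell_2)\big),
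\end{equation}
where $D_{xx}$ is the pointwise derivative. An interface located at $\alpha$ contributes nothing and is ignored below.

Away from $\ell_1$ and $\ell_2$, Kato's inequality gives $(D^+)_{xx}\ge1_{\{D>0\}}D_{xx}$. At a zero $x$ of $D$, the jump of $(D^+)_x$ equals $D_x(x+)^++D_x(x-)^-$. This is nonnegative and not smaller than the jump of $D_x$. If $\iota=1$, then $D\ge0$ at $\ell_1$ and $\ell_2$, and the jumps of $D_x$ there are $\ell_1'$ and $-\ell_2'$. If $\iota=0$, then $D\le0$ at both points. In all cases, the right-hand side of \eqref{kato} is at most
\[
\langle(D^+)_{xx},\varphi\rangle=(L-\alpha)D^+(\alpha,t)-2\int_\alpha^LD^+dx\le L\,D^+(\alpha,t).
\]
If solution $1$ is the minimal one, then $D^+(\alpha,t)=0$, and we get the first two inequalities. The opposite order gives the third.
\end{proof}

\section{The linear problems with a prescribed interface}\label{sec:linear}

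For a smooth function $w$ of time and $\rho\in(0,1]$, set
\[
\|w\|_{\rho,t}:=\sum_{n\ge0}\frac{\rho^n|w^{(n)}(t)|}{(n!)^{3/2}} .
\]
Leibniz's rule gives $\|w_1w_2\|_{\rho,t}\le\|w_1\|_{\rho,t}\|w_2\|_{\rho,t}$. We call $w$ \emph{Gevrey} on an interval if, on each compact subinterval, $\|w\|_{\rho,t}$ is bounded for some $\rho$. This is the Gevrey class of order $3/2$. We fix a nonincreasing Gevrey function $\chi$ with $\chi=1$ on $(-\infty,0]$ and $\chi=0$ on $[1,\infty)$.

\subsection{The flux in the solid}

Here $\ell$ is a given smooth function with values in $(0,L)$. The function $v$ is caloric for $\ell(t)<x<L$ and vanishes at both ends. Thus $q$ solves the second equation in \eqref{fixed}.

\begin{lem}\label{gevflux}
Let $\tau\in(0,1]$. Assume that $b(s)\ge\delta$ and $\|\ell'\|_{\rho,s}\le K$ for $s\in[t-\tau,t]$. Then
\[
\|f\|_{\rho',t}\le C\|v(\cdot,t-\tau)\|_{L^2},
\]
where $\rho'\in(0,\rho]$ and $C$ depend only on $\tau,\delta,\rho,K,L,d_r$.
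\end{lem}

\begin{proof}
Write the equation as $q_s=\mathcal A(s)q$. Gevrey bounds are preserved by products and reciprocals, so $\|\mathcal A^{(j)}(s)\|_{H^2\to L^2}\le K_1^{j+1}(j!)^{3/2}$. By parabolic smoothing, $q$ is smooth for $s>t-\tau$, and $\|q(\cdot,t-\tau/2)\|_{H^1}\le C\|v(\cdot,t-\tau)\|_{L^2}$.

Take $t-\tau/2$ as the origin of time and, on $(0,\tau/2)$, set
\[
N_n:=\|s^n\partial_s^nq\|_{L^2(H^2)}+\|s^n\partial_s^{n+1}q\|_{L^2(L^2)} .
\]
Then $N_0\le C\|q(\cdot,0)\|_{H^1}$. For $n\ge1$, the function $w_n=s^n\partial_s^nq$ has zero initial and boundary values, and
\[
\partial_sw_n-\mathcal Aw_n=ns^{n-1}\partial_s^nq+\sum_{j=1}^n\binom njs^j\mathcal A^{(j)}w_{n-j}.
\]
Maximal regularity gives $N_n\le CnN_{n-1}+C\sum_{j=1}^n\binom njK_1^{j+1}(j!)^{3/2}N_{n-j}$. Since $\binom nj(j!\,(n-j)!)^{3/2}\le(n!)^{3/2}$, induction yields $N_n\le N_0K_2^n(n!)^{3/2}$ for $K_2$ large. By the Sobolev inequality on $(\tau/4,\tau/2)$,
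\[
\|\partial_s^nq(\cdot,\tau/2)\|_{H^2}\le C(4/\tau)^{n+1}(N_n+N_{n+1}).
\]
The result follows, because $f=-d_rb^{-1}q_y(1,\cdot)$.
\end{proof}

The next lemma shows that a slowly moving solid is close to its principal mode, whatever its earlier shape.

\begin{lem}\label{ground}
Assume that $v(\cdot,t_0)\le0$ and $v(\cdot,t_0)\not\equiv0$. For $t>t_0$, set
\[
W:=b^{1/2}e^{bb'y^2/(4d_r)}q,\qquad \varsigma:=\int_{t_0}^t\mu(\ell(s))\,ds,\qquad V:=\frac{L}{4d_r}\int_{t_0}^t|\ell''(s)|\,ds .
\]
Let $P(\varsigma):=\sum_{n\ge2}n^2e^{-(n^2-1)\varsigma}$ and $W_1:=2\int_0^1W(y,t_0)\sin\pi y\,dy>0$. Then both quantities
\[
\frac{W(y,t)}{W_1e^{-\varsigma}\sin\pi y}\qquad\text{and}\qquad\frac{b^{3/2}e^{bb'/(4d_r)}f(t)}{\pi d_rW_1e^{-\varsigma}}
\]
lie between $e^{-V}(1-P(\varsigma))$ and $e^{V}(1+P(\varsigma))$.
\end{lem}

\begin{proof}
This classical change of unknown removes the first-order term:
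\[
W_t=d_rb^{-2}W_{yy}+\frac{bb''y^2}{4d_r}\,W .
\]
Let $Z$ solve the same Dirichlet problem without the last term, with $Z(\cdot,t_0)=W(\cdot,t_0)\ge0$. By comparison, $e^{-V}Z\le W\le e^VZ$. Moreover, $Z=\sum_nW_ne^{-n^2\varsigma}\sin n\pi y$, where the $W_n$ are the sine coefficients of $W(\cdot,t_0)$. The inequality $|\sin n\pi y|\le n\sin\pi y$ gives first $|W_n|\le nW_1$, and then the bounds on the first quantity. Those on the second follow by letting $y\to1$.
\end{proof}

\subsection{Recovering the liquid from the interface}

Let $\ell$ and $g$ be given Gevrey functions on an open interval $I$. As in \cite{Hill,DPRM,CLT}, we define
\[
U[g](z,t):=\sum_{n\ge0}U_n(t)\frac{z^n}{n!},\qquad U_0=0,\quad U_1=\frac g{d_l},\quad d_lU_{n+2}=U_n'+\ell'U_{n+1}.
\]
For fixed $\ell$, this expression is linear in $g$.

\begin{prop}\label{side}
The function $u(x,t):=U[g](\ell(t)-x,t)$ is smooth and caloric in $\mathbb R\times I$. It satisfies $u=0$ and $-d_lu_x=g$ at $x=\ell(t)$. Furthermore:
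\begin{enumerate}
\item[(a)] Any caloric $H^{2,1}$ function in $\{x_0<x<\ell(t),\ t\in I\}$ that satisfies these two conditions equals $u$.
\item[(b)] If $\|\ell'\|_{\rho,t}\le K$, then $|U[g](z,t)|\le C(\rho,K)\,z\,\|g\|_{\rho,t}$ for $0\le z\le L$.
\item[(c)] Let $(\ell_j,g_j,t_j)$ be such that $\|\ell_j'\|_{\rho,t_j}\to0$, $\|g_j\|_{\rho,t_j}$ is bounded, and $g_j^{(n)}(t_j)\to(-\nu)^n$ for all $n\ge0$, where $\nu\ge0$. Then, with $\operatorname{sinc}x=(\sin x)/x$,
\[
z^{-1}U[g_j](z,t_j)\to d_l^{-1}\operatorname{sinc}\big(z\sqrt{\nu/d_l}\big)\quad\text{uniformly for } 0<z\le L .
\]
\end{enumerate}
\end{prop}

\begin{proof}
Let $n\ge1$ and $\rho/e\le\rho_1\le\rho$. Since $\sup_{j\ge0}(j+1)^{3/2}e^{-j/n}\le Cn^{3/2}$, we have
\[
\|w'\|_{\rho_1e^{-1/n},t}\le C\rho^{-1}n^{3/2}\|w\|_{\rho_1,t}.
\]
The coefficient $U_n$ is a sum of at most $2^n$ terms. Up to a power of $d_l$, each term is obtained from $g$ by at most $n/2$ differentiations and at most $n$ multiplications by $\ell'$. Therefore
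\begin{equation}\label{coef}
\|U_n\|_{\rho/e,t}\le C(\rho,K)^n\,n^{3n/4}\,\|g\|_{\rho,t}.
\end{equation}
Hence the series and all its derivatives converge locally uniformly in $\mathbb C\times I$. The recursion means that $U_t+\ell'U_z=d_lU_{zz}$. This proves the first assertions and (b).

In (c), each $U_n(t_j)$ is a fixed polynomial in finitely many derivatives of $\ell_j'$ and $g_j$. Thus $U_{2n}(t_j)\to0$ and $U_{2n+1}(t_j)\to d_l^{-1}(-\nu/d_l)^n$, and \eqref{coef} allows us to pass to the limit in the series.

For (a), extend the difference of the two functions by zero to $x>\ell(t)$. The extension is caloric for $x>x_0$. It is therefore analytic in $x$, and so it vanishes identically.
\end{proof}

For a fixed wall and a diffusion coefficient $d$, the corresponding series is
\[
\mathcal S_d[\phi](x,t):=\sum_{n\ge0}\frac{\phi^{(n)}(t)\,x^{2n+1}}{d^n(2n+1)!}.
\]
It is the unique caloric function with value $0$ and derivative $\phi$ at $x=0$. For $0<x\le L$, it satisfies
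\begin{equation}\label{wall}
x^{-1}|\mathcal S_d[\phi](x,t)|+|\partial_x\mathcal S_d[\phi](x,t)|\le C(\rho)\|\phi\|_{\rho,t}.
\end{equation}

Suppose now that a solution of \eqref{aux} has $\ell(t)=a$ for $t\ge T_0$. Extend $v(\cdot,t)$ to a function $\tilde v$ that is odd about $a$ and $2(L-a)$-periodic. Define the \emph{mirror image} of the solid by
\begin{equation}\label{mirror}
u^\sharp(x,t):=-\sigma\,\tilde v\big(a+\sigma(a-x),t\big),\qquad x\in\mathbb R,\ t>T_0 .
\end{equation}
Since $d_l\sigma^2=d_r$, we have $u^\sharp_t=d_lu^\sharp_{xx}$, $u^\sharp(a,t)=0$ and $d_lu^\sharp_x(a,t)=d_rv_x(a,t)$. Proposition~\ref{side}(a) then gives
\begin{equation}\label{ismirror}
u=u^\sharp\quad\text{in }(x_0,a)\times(T_0,\infty).
\end{equation}
Note that $a=a_k$ is equivalent to $\sigma a=k(L-a)$. In that case $u^\sharp(0,t)=0$.

\subsection{Construction of the distributed control}

Our solutions will first be built for $x>\alpha$. We now explain how to continue them across $\omega_l$.

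\begin{lem}\label{ext}
Let $\alpha_1>\alpha$ and $T>0$. Let $u\in H^{2,1}((\alpha,\alpha_1)\times(0,T))$ and $u^\flat\in H^{2,1}((0,\alpha_1)\times(0,T))$ be caloric. Then $u$ has an $H^{2,1}$ extension to $(0,\alpha_1)\times(0,T)$ such that:
\begin{enumerate}
\item[(i)] it equals $u^\flat$ for $x\le\alpha_0$, so that $u_t-d_lu_{xx}=h_l1_{\omega_l}$ with $h_l\in L^2$;
\item[(ii)] it equals $u^\flat$ on $(0,\alpha_1)$ at every time at which $u=u^\flat$ on $(\alpha,\alpha_1)$.
\end{enumerate}
If $u^\flat\ge0$ and $u(\alpha,\cdot)>0$ on $[0,T]$, the extension can be chosen nonnegative for $x\le\alpha$.
\end{lem}

\begin{proof}
Extend $w=u-u^\flat$ to the left of $\alpha$ by $w(\alpha-s,t)=3w(\alpha+s,t)-2w(\alpha+2s,t)$, for $0<s\le\delta$ with $\delta$ small. This matches $w$ and $w_x$ at $\alpha$. Take a smooth $\psi$ with $0\le\psi\le1$, $\psi=1$ near $\alpha$ and $\psi=0$ for $x\le\alpha-\delta$. For $x<\alpha$, set
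\[
u:=u^\flat+\psi w=(1-\psi)u^\flat+\psi(u^\flat+w).
\]
Then (i) and (ii) hold. The function $u^\flat+w$ is continuous and equals $u(\alpha,t)$ at $x=\alpha$. Under the last assumption, it is thus positive on $[\alpha-\delta,\alpha]\times[0,T]$ if $\delta$ is small.
\end{proof}

\begin{prop}\label{glue}
Let $(u,v,\ell)$ be a global strong solution of \eqref{aux} with $x_0=\alpha$ and some boundary value $\kappa$. Assume that its initial state is the restriction of data satisfying \eqref{data}, and that $\ell(t)=a_k$ for $t\ge T_0$.
\begin{enumerate}
\item[(a)] For every $T>T_0$, it extends to a solution of \eqref{main} with $h_r=0$ and with $h_l=0$ for $t>T$.
\item[(b)] Assume also that $k=1$, $u\ge0$, and $u(\alpha,t)>0$ for all $t\ge0$. Then, for large $T$, the extension can be chosen sign-preserving.
\end{enumerate}
\end{prop}

\begin{proof}
Fix $\alpha_1\in(\alpha,\min\ell)$. By \eqref{ismirror} and Lemma~\ref{ext}, it suffices to find a caloric function $u^\flat$ in $(0,\alpha_1)\times(0,\infty)$, nonnegative in case (b), such that
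\[
u^\flat(0,\cdot)=0,\qquad u^\flat(\cdot,0)=u_0,\qquad u^\flat=u^\sharp\ \text{ for } t\ge T .
\]
Indeed, the extension then equals $u^\sharp$ on $(0,a_k)$ at time $T$, and we continue it by $u^\sharp$.

Let $T_0<T_1<T_2<T$. Choose a smooth $\kappa_1$, nonnegative in case (b), with $\kappa_1(0)=u_0(\alpha_1)$ and $\kappa_1=u^\sharp(\alpha_1,\cdot)$ for $t\ge T_1$. Let $w$ be the caloric function in $(0,\alpha_1)\times(0,\infty)$ with initial value $u_0$ and boundary values $0$ and $\kappa_1$. For $t>T_1$, the difference $w-u^\sharp$ solves the homogeneous Dirichlet problem. Hence $\phi:=(w-u^\sharp)_x(0,\cdot)$ is a Dirichlet series, holomorphic for $\operatorname{Re}t>T_1$, and $w-u^\sharp=\mathcal S_{d_l}[\phi]$. Set
\[
u^\flat:=w\ \text{ for } t\le T_2,\qquad u^\flat:=u^\sharp+\mathcal S_{d_l}\Big[\chi\Big(\frac{\cdot-T_2}{T-T_2}\Big)\phi\Big]\ \text{ for } t>T_1 .
\]
The two formulas agree on $(T_1,T_2]$. This proves (a).

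In case (b), we have $w\ge0$. Keep $T_1$ fixed and take $T_2=T-1$. By Cauchy's inequalities, $\|\phi\|_{1,t}\le Ce^{-d_l\pi^2t/\alpha_1^2}$ for large $t$. So \eqref{wall} gives $|u^\flat-u^\sharp|\le Cxe^{-d_l\pi^2t/\alpha_1^2}$ for $t\ge T-1$, with $C$ independent of $T$. On the other hand, $u^\sharp$ is a positive solution of the Dirichlet problem in $(0,a_1)$. Thus $u^\sharp\ge cxe^{-d_l\pi^2t/a_1^2}$ on $(0,\alpha_1)$ for large $t$. Since $\alpha_1<a_1$, we get $u^\flat\ge0$ when $T$ is large.
\end{proof}

\section{Stopping the interface}\label{sec:proofs}

\subsection{The resonant positions}\label{sec:thm1}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Suppose that one control stops the interface at $a$ in time $T$. By the strong maximum principle, $v<0$ in $Q_r$. For $t>T$, the function $\tilde v(\cdot,t)$ therefore vanishes exactly on $a+(L-a)\mathbb Z$, and it changes sign at each of these points. By \eqref{ismirror} with $x_0=0$,
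\[
0=u(0,t)=-\sigma\tilde v(a+\sigma a,t).
\]
Hence $\sigma a=k(L-a)$ for some integer $k\ge1$, that is, $a=a_k$. By \eqref{mirror}, $u(\cdot,t)$ has exactly $k-1$ changes of sign.

Conversely, let $a\in(\alpha,L)$ be arbitrary for the moment. Let $\ell^0$ be the interface of the solution of \eqref{main} with zero controls. By Proposition~\ref{analytic}, there is $\tau\in(0,T)$ such that $\ell^0$ is analytic on $(0,\tau]$, with values in $(\alpha,L)$. Set
\[
\ell(t):=\chi(2t/\tau-1)\,\ell^0(t)+\big(1-\chi(2t/\tau-1)\big)\,a .
\]
This function is Gevrey on $(0,\infty)$ and takes values in $(\alpha,L)$. It equals $\ell^0$ for $t\le\tau/2$ and $a$ for $t\ge\tau$.

Let $v$ solve the Dirichlet problem in $\{\ell(t)<x<L\}$ with initial value $v_0$. Its flux $f$ is Gevrey on $(0,\infty)$, by Lemma~\ref{gevflux}. Define
\[
u(x,t):=U[\ell'+f](\ell(t)-x,t).
\]
The Stefan condition holds by construction. By Proposition~\ref{side}(a), $u$ coincides with the uncontrolled temperature for $0<t<\tau/2$. We have thus obtained a global strong solution of \eqref{aux}, with $x_0=\alpha$, the required initial state, and $\ell=a$ for $t\ge\tau$. If $a=a_k$, Proposition~\ref{glue}(a) provides the control.
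\end{proof}

\subsection{Necessity of the threshold}

In this subsection and the next, we assume that $a_1>\alpha$ and write
\[
A_1:=a_1-\alpha,\qquad \mu:=\mu(a_1)=\frac{d_l\pi^2}{a_1^2},\qquad\Lambda:=\frac{d_l\pi^2}{A_1^2}>\mu .
\]

\begin{proof}[Proof of Theorem~\ref{thm2}, necessity]
Let $(u,v,\ell)$ be a sign-preserving solution whose interface is stopped at $a$ in time $T$. Theorem~\ref{thm1} gives $a=a_1$; in particular, $a_1>\alpha$. By Lemma~\ref{compare}, $\ul\ell\le\ell$. Hence $\ul\ell$ does not reach $L$, and $\ul\ell_\infty\le a_1$.

Assume that $\ul\ell_\infty=a_1$, so that $\ul\ell$ never reaches $\alpha$, and consider
\[
J(t):=\int_\alpha^L(L-x)\,\ul\HH(x,t)\,dx-\int_\alpha^{a_1}(L-x)\,dx .
\]
We have $J'=-d_l(L-\alpha)\ul u_x(\alpha,t)\le0$. By \eqref{decay}, $J(t)\to0$ as $t\to\infty$. Therefore $J\ge0$.

For $t>T$, the liquid region of the minimal solution has length at most $A_1$. The $L^2$ energy identity and Poincar\'e's inequality give $\|\ul u(\cdot,t)\|_{L^2}\le Ce^{-\Lambda t}$. On $(a_1,L)$, we have $\ul\HH\le\HH=v$, and $v$ is a negative solution of the Dirichlet problem there. Consequently, for large $t$,
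\[
J(t)\le\int_\alpha^{\ul\ell(t)}(L-x)\ul u\,dx+\int_{a_1}^L(L-x)v\,dx\le Ce^{-\Lambda t}-ce^{-\mu t}<0 .
\]
This is a contradiction.
\end{proof}

\subsection{A slow melting argument}

\begin{proof}[Proof of Theorem~\ref{thm2}, sufficiency]
Assume that $\ul\ell_\infty<a_1$, and fix $\gamma\in(\mu,\Lambda)$. Let $\eps>0$ be small and put $s_\eps:=\eps^{-1/2}$. Constants do not depend on $\eps$ unless this is indicated.

\medskip\noindent\emph{Step 1: following the minimal solution.}
On $[0,\eps]$, we use the control $h_l=1$. The solution is sign-preserving, $u\le M:=\|u_0\|_\infty+1$, and $u(\alpha,\eps)>0$. For $t\ge\eps$, we solve \eqref{aux} with $x_0=\alpha$ and a smooth $\kappa$ such that
\[
0<\kappa\le M,\qquad\kappa(\eps)=u(\alpha,\eps),\qquad\kappa(t)=\eps\ \text{ for } t\ge2\eps .
\]
Denote the resulting solution in $x>\alpha$ by $(u_\eps,v_\eps,\ell_\eps)$.

The integral of the boundary value up to time $s_\eps$ is $O(\sqrt\eps)$. By Lemma~\ref{compare}, $\ell_\eps-\ul\ell\to0$ uniformly on the part of $[0,s_\eps]$ where the solution exists. Since $\sup\ul\ell<L$, Lemma~\ref{cont}(a) shows that it exists on the whole interval. In particular, $\ell_\eps(s_\eps)\to\ul\ell_\infty<a_1$.

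\medskip\noindent\emph{Step 2: slow melting.}
For $t\ge s_\eps$, estimates \eqref{decay} and \eqref{fluxL1} give $0\le u_\eps\le2\eps$, $|v_\eps|\le\eps^2$ and $\int_{s_\eps}^tf\le L\eps^2$. By \eqref{moment}, as long as the solution exists,
\[
(\ell_\eps(t)-\alpha)^2-(\ell_\eps(s)-\alpha)^2=2d_l\eps(t-s)+O(\eps)\qquad\text{for } t,s\ge s_\eps .
\]
Together with Lemma~\ref{cont}(a), this has three consequences. There is a first time $t_\eps>s_\eps$ at which $\ell_\eps=a_1-\sqrt\eps$. We have $t_\eps\ge c/\eps$. Finally, for $|t-t_\eps|\le2s_\eps$ the solution exists and $\ell_\eps(t)=a_1+O(\sqrt\eps)$. Until the end of Step~4, we take $t_\eps$ as the origin of time.

Let $\psi$ be a smooth function with $\psi(\alpha)=1$ and $\psi=0$ for $x\ge\alpha+A_1/2$. Multiply the two heat equations by $u_\eps-\eps\psi$ and $v_\eps$, respectively. We get $\int_{t-1}^tE\le C\eps^2$ for $|t|\le s_\eps+1$. By \eqref{energy}, $E$ is nonincreasing, so $E(t)\le C\eps^2$ there. Proposition~\ref{analytic}, applied from the time $t-\tau_0$, now yields
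\begin{equation}\label{slow1}
\|\ell_\eps'\|_{1,t}\le C\eps\qquad\text{for }|t|\le s_\eps .
\end{equation}

The function $u_\eps-\eps(a_1-x)/A_1$ is caloric and vanishes at $x=\alpha$. It is $O(\eps^{3/2})$ on the interface for $|t|\le2s_\eps$, and it is $O(\eps)$ at $t=-2s_\eps$. By \eqref{decay}, it is $O(\eps^{3/2})$ for $|t|\le s_\eps$. Thus $\int(x-\alpha)u_\eps\,dx$ is constant up to $O(\eps^{3/2})$ on this interval. Using \eqref{moment} again, we find that $(\ell_\eps(t)-\ell_\eps(0))/\eps\to c_*t$ locally uniformly, where $c_*:=d_l/A_1$. In view of \eqref{slow1},
\begin{equation}\label{slow2}
\ell_\eps'/\eps\to c_*\qquad\text{in } C^\infty([0,1]).
\end{equation}

\medskip\noindent\emph{Step 3: braking.}
Define
\[
\Gamma(t):=\gamma\big(1-\chi(\eps^{1/4}t)\big),\qquad G(t):=\exp\Big(-\int_0^t\Gamma(s)\,ds\Big).
\]
Then $G=1$ for $t\le0$ and $\int_0^\infty G\le\eps^{-1/4}+\gamma^{-1}$. Fix $\rho$ such that $\|\chi\|_{\rho,t}$ is bounded on $\mathbb R$. By submultiplicativity, $\|G\|_{\rho,t}\le G(t)\exp(\|\Gamma\|_{\rho,t})$. Hence, uniformly in $t$ and for each $n$,
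\begin{equation}\label{G}
\|G\|_{\rho,t}\le CG(t),\qquad G^{(n)}(t)/G(t)=(-\Gamma(t))^n+O(\eps^{1/4}).
\end{equation}
Let $S_\eps:=2/(c_*\sqrt\eps)$. For parameters $1\le S\le S_\eps\le R$, consider the velocity
\[
m(t):=\chi(t)\,\ell_\eps'(t)+(1-\chi(t))\,c_*\eps\,G(t-S)\,\chi(t-R).
\]
It is positive on $[0,R]$, nonnegative afterwards, and zero for $t\ge R+1$. By \eqref{slow1} and \eqref{G},
\begin{equation}\label{m}
\|m\|_{\rho,t}\le C\eps\,G(t-S)\qquad\text{for } t\ge-s_\eps,
\end{equation}
with $C$ independent of $S$ and $R$.

The integral $\int_0^\infty m$ is continuous in $S$. It is $O(\eps^{3/4})$ for $S=1$, and it exceeds $\sqrt\eps$ for $S=S_\eps$. For each $R$, we choose $S$ so that it equals $\sqrt\eps$. We then prescribe the interface by $\ell=\ell_\eps$ for $t\le0$ and $\ell'=m$ for $t\ge0$. Thus $a_1-\sqrt\eps\le\ell\le a_1$ for $t\ge0$, and $\ell=a_1$ for $t\ge R+1$. Let $v$ solve the corresponding Dirichlet problem, with $v=v_\eps$ for $t\le0$, and let $f$ be its flux.

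To choose $R$, apply Lemma~\ref{ground} with $t_0=0$. The number $W_1$ does not depend on $R$. By \eqref{m}, we have $V\le C\sqrt\eps$. Also, $d_r\pi^2t/L^2\le\varsigma\le\mu t$, because $\ell\le a_1$. It follows that $f(t)\ge c_\eps e^{-\mu t}$ for $t\ge t_*$, where $c_\eps>0$ and $t_*$ are independent of $R$. On the other hand, \eqref{m} gives $\|m\|_{\rho,t}\le C_\eps e^{-\gamma t}$, with $C_\eps$ independent of $R$. Since $\gamma>\mu$, we can fix $R=R_\eps$ so large that
\begin{equation}\label{R}
\|m\|_{\rho,t}\le\eps f(t)\qquad\text{for all } t\ge R_\eps .
\end{equation}

For $t>-1$, we now set
\[
u(x,t):=U[m+f](\ell(t)-x,t).
\]
By Proposition~\ref{side}(a), $u=u_\eps$ for $-1<t<0$. Hence $(u,v,\ell)$ continues $(u_\eps,v_\eps,\ell_\eps)|_{t\le0}$ as a solution of \eqref{aux}.

\medskip\noindent\emph{Step 4: positivity.}
We claim that, for small $\eps$,
\begin{equation}\label{pos}
U[m](z,t)+U[f](z,t)>0\qquad\text{for all } z\in(0,A_1],\ t\ge0 .
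\end{equation}
Otherwise, the inequality fails at points $(z_j,t_j)$, for a sequence $\eps_j\to0$. Note that $\|\ell'\|_{\rho,t_j}\to0$, by \eqref{m}.

We first consider $U[f]$. On $[t_j-s_{\eps_j},t_j]$, we have $\ell\to a_1$ uniformly and $|\ell'|+|\ell''|\le C\eps_j$. Apply Lemma~\ref{ground} with $t_0=t_j-s_{\eps_j}$. On $[t_j-2,t_j]$, we have $V\to0$ and $\varsigma\to\infty$. Hence, uniformly for $s\in[-2,0]$,
\[
\frac{f(t_j+s)}{f(t_j)}\to e^{-\mu s}\qquad\text{and}\qquad\|v(\cdot,t_j+s)\|_\infty\le Cf(t_j).
\]
By Lemma~\ref{gevflux}, $\|f\|_{\rho',t_j+s}\le Cf(t_j)$ for $s\in[-1,0]$. The convergence thus holds in $C^\infty([-1,0])$. Since $A_1\sqrt{\mu/d_l}<\pi$, Proposition~\ref{side}(c) gives a constant $c>0$ such that, for large $j$,
\begin{equation}\label{Uf}
U[f](z_j,t_j)\ge c\,z_jf(t_j)>0 .
\end{equation}

We now consider $U[m]$. After passing to a subsequence, one of the following cases occurs.
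\begin{itemize}
\item $t_j\ge R_{\eps_j}$ for all $j$. Then \eqref{R} and Proposition~\ref{side}(b) give $|U[m](z_j,t_j)|\le C\eps_jz_jf(t_j)$.
\item $t_j<R_{\eps_j}$ for all $j$. On $[0,1]$, we have $m/\eps\to c_*$ in $C^\infty$, by \eqref{slow2}. On $[1,R_\eps]$, we have $m=c_*\eps G(\cdot-S)$. By \eqref{G} and \eqref{m}, it follows that $\|m\|_{\rho,t_j}\le Cm(t_j)$. Moreover, along a subsequence, $m^{(n)}(t_j)/m(t_j)\to(-\nu)^n$ for all $n$, with some $\nu\in[0,\gamma]$. Since $\gamma<\Lambda$, we have $A_1\sqrt{\nu/d_l}<\pi$. Proposition~\ref{side}(c) gives $U[m](z_j,t_j)>0$ for large $j$.
\end{itemize}
In both cases, \eqref{Uf} shows that the sum is positive at $(z_j,t_j)$ for large $j$. This contradiction proves \eqref{pos}. As $\ell-\alpha\le A_1$, we conclude that $u>0$ for $\alpha\le x<\ell(t)$ and $t\ge0$.

\medskip\noindent\emph{Step 5: conclusion.}
Return to the original time variable. From time $\eps$ on, we have a sign-preserving solution of \eqref{aux} with $u(\alpha,t)>0$, whose interface is eventually equal to $a_1$. Proposition~\ref{glue}(b), applied with initial time $\eps$, provides the control.
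\end{proof}

\begin{remark}\label{rem:over}
If $\sup\ul\ell<a_1$ and $\eps$ is small, the interface constructed above never exceeds $a_1$. This follows from Step~1 for $t\le s_\eps$, from the definition of $t_\eps$ on $[s_\eps,t_\eps]$, and from Step~3 afterwards.
\end{remark}

\subsection{The case of two controls}

\begin{proof}[Proof of Theorem~\ref{thm3}]
Consider a sign-preserving solution whose interface is stopped at $a$ in time $T$. The function $v$ is caloric for $\ell(t)<x<\beta$, and its initial value is not identically zero there. By the strong maximum principle, $v(\cdot,T)\not\equiv0$. The necessity part of Theorem~\ref{thm1}, applied from time $T$, gives $a=a_k$. Since $u\ge0$, we have $k=1$.

Conversely, let $a_1\in(\alpha,\beta)$. We first take $h_l=0$ and $h_r=-1$ on a short interval $[0,\tau]$, so that $v(\beta,\tau)<0$. For $t\ge\tau$, we solve the uncontrolled Stefan problem in $(0,\beta)$ with $u(0,t)=0$ and $v(\beta,t)=v(\beta,\tau)$. Change $x$ into $L-x$, reverse the sign of the temperature and exchange $d_l$ with $d_r$. This turns the problem into \eqref{aux}, with $L-\beta$ in place of $\alpha$ and with a constant $\kappa>0$.

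The solution is not global. Otherwise, by \eqref{fluxL1}, the bounded quantity in the first line of \eqref{moment} would grow linearly. By Lemma~\ref{cont}(a), the interface therefore stays below $\beta$ and tends to $0$ in finite time. For small $\delta>0$, let $t^*$ be the first time at which it equals $\alpha+\delta$.

On $[\tau,t^*]$, we extend $v$ to $(\beta,L)$ by the reflected version of Lemma~\ref{ext}. The role of $u^\flat$ is played by the solution of the Dirichlet problem in $(0,L)$ that starts from $v(\cdot,\tau)$, extended by zero. We obtain a sign-preserving solution of \eqref{main} on $[0,t^*]$, with $h_l=0$ and $u\le\|u_0\|_\infty$.

If $\delta^2(1+\|u_0\|_\infty)<(a_1-\alpha)^2$, the state at time $t^*$ satisfies \eqref{data} and \eqref{suff}. We then switch off $h_r$ and apply Theorem~\ref{thm2}. By Remark~\ref{rem:over}, the interface remains in $(\alpha,a_1]\subset(\alpha,\beta)$.
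\end{proof}

\section{Additional comments}\label{sec:comments}

\subsection{A Robin condition at the liquid wall}\label{sec:robin}

At $a=a_k$, every mode of the solid resonates with a mode of the liquid. This is why the shape of $v(\cdot,T)$ plays no role in Theorem~\ref{thm1}. For other boundary conditions, it may happen that only the first mode resonates. All the others must then be removed exactly from the phase that carries no control. The next proof shows that a small motion of the interface achieves this.

\begin{thm}\label{thm4}
Assume \eqref{data}, and replace $u(0,t)=0$ in \eqref{main} by $u_x(0,t)=\varrho\,u(0,t)$, with $\varrho\ge0$. Let $a\in(\alpha,L)$ and $\xi:=\sigma\pi/(L-a)$. One control can stop the interface at $a$ in some finite time, without sign constraints, if and only if
\begin{equation}\label{robin}
\xi\cos(\xi a)+\varrho\sin(\xi a)=0 .
\end{equation}
\end{thm}

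Since $d_l\xi^2=\mu(a)$, condition \eqref{robin} says again that $\mu(a)$ is an eigenvalue of the liquid.

\begin{proof}
Write $\mu=\mu(a)$. If $\ell=a$ for $t\ge T_0$, then
\[
v=-\sum_{n\ge1}v_ne^{-n^2\mu t}\sin\frac{n\pi(x-a)}{L-a},\qquad u^\sharp=\sigma\sum_{n\ge1}v_ne^{-n^2\mu t}\sin\big(n\xi(a-x)\big),
\]
with $v_1>0$. If the control vanishes for $t>T_0$, then $u^\sharp$ satisfies the Robin condition, by \eqref{ismirror}. Multiplying this condition by $e^{\mu t}$ and letting $t\to\infty$, we obtain \eqref{robin}.

Conversely, assume \eqref{robin}. Section~\ref{sec:thm1} provides a solution of \eqref{aux} in $x>\alpha$, with the required initial state and with $\ell=a$ for $t\ge T_0$. Let $\bar v$ and $\bar u$ be the first terms of the two series above, and let $\phi:=-(v-\bar v)_x(L,\cdot)$. Then $v(x,t)=\bar v(x,t)+\mathcal S_{d_r}[\phi](L-x,t)$, and $\|\phi\|_{1,t}\le Ce^{-4\mu t}$ for large $t$. For large $R$, set
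\[
\hat v(x,t):=\bar v(x,t)+\mathcal S_{d_r}[\chi(\cdot-R)\phi](L-x,t),\qquad x\in\mathbb R,\ t>R-1 .
\]
This function is caloric and vanishes at $x=L$. It equals $v$ for $t\le R$ and $\bar v$ for $t\ge R+1$. By \eqref{coef} and Cauchy's inequalities in $x$, it is Gevrey of order $3/2$ jointly in $(x,t)$.

By \eqref{wall}, $e^{\mu t}(\hat v-\bar v)(\cdot,t)=O(e^{-3\mu R})$ in $C^1([0,L])$. Hence $\hat v(\cdot,t)$ has exactly one zero $\hat\ell(t)$ in a fixed small neighbourhood of $a$, and this zero is simple. We have $\hat\ell=a$ outside $[R,R+1]$. A simple zero of a Gevrey function is Gevrey of the same order with respect to the parameters \cite{Ko}. Thus $\hat\ell$ and $\hat f(t):=-d_r\hat v_x(\hat\ell(t),t)$ are Gevrey.

For $t>R-1$, we replace the solution by $(\hat u,\hat v,\hat\ell)$, where $\hat u(x,t)=U[\hat\ell'+\hat f](\hat\ell(t)-x,t)$ and the series is formed with $\hat\ell$. By Proposition~\ref{side}(a), nothing changes for $t\le R$, and $\hat u=\bar u$ for $t\ge T:=R+1$. By \eqref{robin}, $\bar u$ satisfies the Robin condition.

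It remains to cross $\omega_l$. Fix $\alpha_1>\alpha$ smaller than every position of the interface. Consider the heat equation in $(0,L)$, with the Robin condition at $0$ and the Neumann condition at $L$. It is null controllable in any time by $L^2$ controls supported in any given open subinterval \cite{FGGP}, and the state belongs to $H^{2,1}$ if the initial value belongs to $H^1$. We apply this, with a subinterval of $(\alpha_1,L)$, to an $H^1$ extension of $u_0-\bar u(\cdot,0)$, and we add $\bar u$ to the resulting state. This gives a caloric function $u^\flat$ in $(0,\alpha_1)\times(0,T)$ that satisfies the Robin condition, starts from $u_0$ and ends at $\bar u(\cdot,T)$. We conclude by Lemma~\ref{ext}, continuing the solution by $(\bar u,\bar v,a)$ for $t>T$.
\end{proof}

\subsection{Boundary controls and open questions}

Theorem~\ref{thm1} also holds, for all $a\in(0,L)$, when the distributed control is replaced by a boundary control $u(0,t)=\kappa(t)$ that vanishes for $t>T$. The necessity argument is unchanged. For sufficiency, carry out the construction of Section~\ref{sec:thm1} with $x_0=0$. The control is $\kappa(t)=U[\ell'+f](\ell(t),t)$, and it vanishes for $t>\tau$ by \eqref{ismirror}.

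We have not determined the minimal time in Theorems~\ref{thm2} and~\ref{thm3}, and we do not know whether the time in Theorem~\ref{thm4} can be arbitrarily small. Our sign constraint concerns the temperatures, and the control is allowed to cool. Under the stronger constraint $h_l\ge0$, the only candidate position is still $a_1$, but the set of initial states from which it can be attained remains to be described.

\end{document}
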